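\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[margin=1.15in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Fcr}{\mathscr{F}}
\newcommand{\D}{{\rm d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Det}{Det}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\allowdisplaybreaks

\title{\bf\Large On Gibbs-type prediction and Euclidean Jordan algebras in sampling models with a fixed number of features per individual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a Gibbs-type prior, the probability of a new species depends only on the sample size $n$ and the number $k$ of observed species, and that of an old species only on $n$, $k$ and its frequency. Camerlenghi and Favaro asked which features-sampling models satisfy the analogous postulate. We study this question when every individual displays exactly $d\geq2$ features, imposing the postulate on the joint law of the number of new features and the indicator of an old one. We assume that every set of $d$ features of the population has positive probability, and that the prior puts no upper bound on the number of features. The postulate then forces this number to be finite. If, as for species, the odds between two old features do not depend on $k$, we find all solutions. Up to the law of the number of features, the model is either uniform or determinantal on a simple Euclidean Jordan algebra of rank $d$. The discount parameter is therefore quantized: for $d\geq4$ its only finite values are $-d/2$, $-d$ and $-2d$. For $d=2$, dropping the condition on the odds adds only the symmetric Dirichlet priors.
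\end{abstract}

\section{Introduction}

The law of an exchangeable sequence $(Z_j)_{j\geq1}$ can be specified through its prior, or through the conditional laws of $Z_{n+1}$ given $\bm Z_n=(Z_1,\ldots,Z_n)$. A ``sufficientness'' postulate names the statistics of $\bm Z_n$ on which these conditional laws may depend, and one asks which priors comply. Johnson (1932) obtained the symmetric Dirichlet distribution in this way; see Zabell (1982). For species-sampling models, three increasingly weak postulates lead to the Dirichlet process (Regazzini, 1978; Lo, 1991), to the Pitman--Yor process (Zabell, 1997) and to Gibbs-type priors (Bacallado et al., 2017).

In a features-sampling model an individual may belong to several species, called features. Suppose that $\bm Z_n$ displays $k$ features, with frequencies $m_1,\ldots,m_k$. Camerlenghi and Favaro (2021) considered predictive distributions that factorize into a law $g$ for the number of new features and a law $f_i$ for the indicator of each old feature. They asked for the priors under which: i) $g$ depends only on $n$, and $f_i$ on $(n,m_i)$; ii) $g$ depends only on $(n,k)$, and $f_i$ on $(n,m_i)$; iii) $g$ depends only on $(n,k)$, and $f_i$ on $(n,k,m_i)$. The third class would be the counterpart of Gibbs-type priors, and they noted that no example was known.

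For Bernoulli processes, whose features are independent given the parameter, Beraha et al.\ (2025, Theorem 4) proved that the prediction of new features depends only on $n$ exactly under Poisson priors, and only on $(n,k)$ exactly under mixed Poisson and mixed binomial priors. These include the product-form models of Battiston et al.\ (2018). Under all of them the probability of an old feature is free of $k$ (Beraha et al., 2025, Remark 1). A proper example of type iii) must therefore be sought among models with dependent features.

We consider individuals with exactly $d$ features, and we allow any dependence among the features. The case $d=1$ is species sampling, and $d=2$ is the sampling of edges in a network. Models with general $d$ were proposed by Williamson et al.\ (2012). The factorization above cannot hold when $d$ is fixed, even for $d=1$. We drop it, and impose iii) on the joint law of the number of new features and the indicator of one old feature. We assume that every set of $d$ features of the population has positive probability, and that the number $N$ of features is not bounded by a constant. For $d\geq2$ we prove three results.

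First, each simple Euclidean Jordan algebra of rank $d$ yields priors of type iii), with an explicit predictive distribution in which the probability of an old feature does depend on $k$. Second, postulate iii) forces $N<\infty$, so that the Dirichlet and Pitman--Yor processes have no counterpart in this setting. Third, suppose that the odds between two old features are free of $k$, as they are under every Gibbs-type prior. Then the Jordan priors and uniform sampling are the only solutions. Thus the continuum of discount parameters available for $d=1$ shrinks to a discrete set, which for $d=3$ contains an exceptional value coming from the octonions. Without the condition on the odds, we find all priors when $d=2$, and all predictive rules when $d$ is prime.

Section \ref{sec:species} recalls the case $d=1$. Section \ref{sec:features} states the postulates and constructs the priors. Section \ref{sec:char} contains the characterizations, and Section \ref{sec:disc} lists what remains open.

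\section{Species-sampling models}\label{sec:species}

Let a sample of size $n$ contain $k$ species, with frequencies $m_1,\ldots,m_k$. Under a Gibbs-type prior with discount $\sigma<1$, the next individual belongs to a new species, or to the $i$th old species, with respective probabilities
\begin{equation}\label{eq:gibbs}
\frac{V_{n+1,k+1}}{V_{n,k}}\qquad\text{and}\qquad (m_i-\sigma)\frac{V_{n+1,k}}{V_{n,k}},
\end{equation}
for suitable weights $V_{n,k}$. The characterization of Bacallado et al.\ (2017) starts from the requirement that the first probability be a function of $(n,k)$ and the second a function of $(n,k,m_i)$. Note that the resulting odds between two old species do not involve $k$.

Gnedin and Pitman (2006) showed that every $\sigma<1$ occurs. If $\sigma\geq0$ there are infinitely many species. If $\sigma<0$ there is a random finite number $N$ of species, with probabilities proportional to independent ${\rm Gamma}(-\sigma)$ variables. The limit $\sigma=-\infty$ gives $N$ equally likely species. In Section \ref{sec:jordan} we replace these gamma variables by Wishart variables of rank one.

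\section{Features-sampling models with $d$ features per individual}\label{sec:features}

Fix $d\geq2$. Write $[k]=\{1,\ldots,k\}$, $[\infty]=\{1,2,\ldots\}$ and $(x)_n=x(x+1)\cdots(x+n-1)$. The letter $S$ always denotes a set of $d$ integers.

\begin{Definition}
A $d$-features model is the law of a pair $(N,\tilde q)$, where $N\in\{d,d+1,\ldots,\infty\}$ and $\tilde q$ is a probability on the sets $S\subset[N]$, with $\tilde q(S)>0$ for each of them. It is unbounded if $\P(N\geq k)>0$ for every $k$. The observations are
\[
Z_j=\sum_{i\in S_j}\delta_{\tilde w_i},\qquad S_j\,|\,N,\tilde q\ \stackrel{\rm iid}{\sim}\ \tilde q,
\]
where the labels $\tilde w_i$ are i.i.d.\ from a non-atomic law, independently of everything else.
\end{Definition}

These are feature paintboxes in the sense of Broderick et al.\ (2013). We identify two models if they give the same law to $(Z_j)_{j\geq1}$. Let $\bm Z_n$ display $k$ features, with frequencies $m_1,\ldots,m_k$. Let $Y_{n+1}$ be the number of new features of $Z_{n+1}$, and let $A^*_{n+1,i}$ indicate whether $Z_{n+1}$ displays the $i$th old feature. The two postulates are as follows.
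\begin{itemize}
\item[(S)] There are functions $g$ and $f$ such that, for all $n\geq1$, $y$ and $i$,
\[
\P(Y_{n+1}=y\,|\,\bm Z_n)=g(y;n,k),\qquad \P(Y_{n+1}=y,\,A^*_{n+1,i}=1\,|\,\bm Z_n)=f(y;n,k,m_i).
\]
\item[(O)] The odds $f(0;n,k,m)/f(0;n,k,m')$ do not depend on $k$.
\end{itemize}
For $d=1$, (S) is the requirement recalled in Section \ref{sec:species}.

A \emph{pattern} on $[k]$ is a sequence $z=(S_1,\ldots,S_n)$ of subsets of $[k]$. We write $n$ for its length and $m_i$ for the number of its sets that contain $i$. It is \emph{covering} if $m_i\geq1$ for all $i\in[k]$. The labels carry no information. We may therefore number the observed features in uniformly random order, and condition on the resulting covering pattern instead of $\bm Z_n$.

\subsection{Linear priors}

Let $\Delta_k$ be the set of strictly positive probabilities on the sets $S\subset[k]$. For $q\in\Delta_k$ and $w\in(0,\infty)^k$, put $w^S=\prod_{i\in S}w_i$ and
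\[
q^z=\prod_{j=1}^nq(S_j),\qquad p_i(q)=\sum_{S\ni i}q(S),\qquad F_q(w)=\sum_Sq(S)w^S,\qquad T_wq(S)=\frac{w^Sq(S)}{F_q(w)}.
\]
For $k>d$, let $q^-\in\Delta_{k-1}$ be the law of $S$ given $k\notin S$, and let $q^+$ be the law of $S\setminus\{k\}$ given $k\in S$. Then $(p_k,q^-,q^+)$ are coordinates on $\Delta_k$, and $F_q=(1-p_k)F_{q^-}+p_kw_kF_{q^+}$.

Given $\theta\in(0,\infty]$ and a measure $\mu$ on $\Delta_k$, consider the rule
\begin{equation}\label{eq:linear}
\int q^zp_i\,\D\mu=\frac{m_i+a}{n+\theta}\int q^z\,\D\mu,\qquad i\in[k],\qquad a=\frac{d\theta}{k},
\end{equation}
where the ratio is read as $d/k$ if $\theta=\infty$. The next lemma is an instance of the link between linear prediction and conjugacy (Diaconis and Ylvisaker, 1979).

\begin{Lemma}\label{lem:tilt}
Let $k>d$. Suppose that, for some possibly empty pattern $z_0$, we have $\int q^{z_0}\D\mu<\infty$ and \eqref{eq:linear} holds for all patterns $z$ extending $z_0$. Then $\mu$ is the product of a law for $p_k$ and a measure for $(q^-,q^+)$. That law is $\delta_{d/k}$ if $\theta=\infty$. If $\theta<\infty$ it is ${\rm Beta}(a,\theta-a)$, and for all $w\in(0,\infty)^k$ and measurable $\varphi\geq0$,
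\begin{equation}\label{eq:tilt}
\int\varphi(T_wq)\,F_q(w)^{-\theta}\prod_{i=1}^kw_i^a\ \mu(\D q)=\int\varphi\,\D\mu .
\end{equation}
\end{Lemma}
\begin{proof}
If $\theta=\infty$, applying \eqref{eq:linear} twice gives $\int q^{z_0}(p_k-d/k)^2\D\mu=0$. Let $\theta<\infty$, and let $D_i$ be the vector field $D_i\varphi(q)=\partial_{w_i}\varphi(T_wq)|_{w=\bm1}$. Since $D_iq^z=(m_i-np_i)q^z$, rule \eqref{eq:linear} says that
\begin{equation}\label{eq:parts}
\int\{D_i\varphi+(a-\theta p_i)\varphi\}\,\D\mu=0
\end{equation}
whenever $\varphi/q^{z_0}$ is a polynomial. By polynomial approximation in the $C^1$ norm, \eqref{eq:parts} holds for all $\varphi\in C^1_c(\Delta_k)$. For such a $\varphi$, the integrand $\varphi_w$ on the left of \eqref{eq:tilt} is in $C_c^1(\Delta_k)$, and $w_i\partial_{w_i}\varphi_w=D_i\varphi_w+(a-\theta p_i)\varphi_w$. Its integral is thus constant in $w$, which proves \eqref{eq:tilt}.

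For $w=(1,\ldots,1,t)$, the map $T_w$ multiplies the odds $x=p_k/(1-p_k)$ by $t$ and fixes $(q^-,q^+)$. By \eqref{eq:tilt}, it preserves the Radon measure $x^{-a}(1+x)^\theta\mu$. This measure is therefore the product of $\D x/x$ and a measure for $(q^-,q^+)$.
\end{proof}

The same factorization holds for every feature in place of $k$. Hence, if $\mu$ is finite, \eqref{eq:linear} holds for all patterns. The set $\Delta_d$ is a single point, and there \eqref{eq:linear} and \eqref{eq:tilt} hold for any finite $\theta$.

\begin{Definition}
A linear family is a sequence $(\mu_k)_{k\geq d}$ of permutation invariant laws on the sets $\Delta_k$, such that $q\mapsto q^-$ maps $\mu_{k+1}$ to $\mu_k$, and $\mu_k$ satisfies \eqref{eq:linear} for all patterns with some $\theta_k\in(0,\infty]$. A linear prior is a $d$-features model with $N<\infty$ and $\tilde q\,|\,N\sim\mu_N$, for a linear family $(\mu_k)$.
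\end{Definition}

Two examples are immediate. Under a \emph{uniform prior}, all sets $S\subset[N]$ are equally likely, and $\theta_k=\infty$. Under a \emph{Dirichlet prior}, $\mu_k$ is symmetric Dirichlet with a parameter $\varepsilon>0$, and $\theta_k=\varepsilon\binom kd$.

Given a linear family, put $a_k=d\theta_k/k$ and $b_k=(1-d/k)\theta_k$. Realize the family as a sequence $q_k\sim\mu_k$ with $q_{k+1}^-=q_k$. By Lemma \ref{lem:tilt}, $U_k=1-p_k(q_k)$ is independent of $q_{k-1}$. It is ${\rm Beta}(b_k,a_k)$, or equal to $1-d/k$ if $\theta_k=\infty$. Moreover $q_K(S)=q_k(S)U_{k+1}\cdots U_K$ for $S\subset[k]$. We set
\[
Q_n(l)=\prod_{h=d+1}^l\frac{\E[U_h^n]}{\E[U_h^{n+1}]}=\prod_{h=d+1}^l\frac{n+\theta_h}{n+b_h},\qquad l\geq d,
\]
where a factor with $\theta_h=\infty$ equals $h/(h-d)$.

\begin{Theorem}\label{thm:linear}
Every linear prior satisfies (S). The functions $g$ and $f$ are determined by $(\theta_k)_{k>d}$ and the law of $N$.
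\end{Theorem}
\begin{proof}
Let the sample have the covering pattern $z$ on $[k]$. Given $N$, this has probability
\begin{equation}\label{eq:lik}
\binom Nk\,\E[q_k^z]\prod_{h=k+1}^N\E[U_h^n].
\end{equation}
So the posterior of $N$ depends only on $(n,k)$. Now condition also on $N$. By symmetry we may suppose that the observed features are $1,\ldots,k$. For $k\leq l\leq N$, the conditional probabilities of the events $\{S_{n+1}\subset[l]\}$ and $\{i\in S_{n+1}\subset[l]\}$ are
\begin{align}
\frac{Q_n(l)}{Q_n(N)}&=\sum_{y}\frac{\binom{l-k}{y}}{\binom{N-k}{y}}\,\P(Y_{n+1}=y\,|\,z,N),\label{eq:tri1}\\
\frac{m_i+a_l}{n+\theta_l}\,\frac{Q_n(l)}{Q_n(N)}&=\sum_{y}\frac{\binom{l-k}{y}}{\binom{N-k}{y}}\,\P(Y_{n+1}=y,\,A^*_{n+1,i}=1\,|\,z,N),\label{eq:tri2}
\end{align}
with sums over $0\leq y\leq\min(d,N-k)$. The left sides follow from \eqref{eq:linear} and the independence of $q_l,U_{l+1},\ldots,U_N$. The right sides follow from the symmetry among the unobserved features. Both systems are triangular, and their solutions involve $z$ only through $(n,k)$ and $(n,k,m_i)$, respectively.
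\end{proof}

\begin{Lemma}\label{lem:cond}
Consider a linear family with finite parameters. For $d\leq k<K$ and $w\in(0,\infty)^k$,
\begin{align}
\E\big[F_{q_K}(w,1,\ldots,1)^{-\theta_K}\,\big|\,q_k\big]&=F_{q_k}(w)^{-\theta_k}\prod_{i=1}^kw_i^{a_k-a_K},\label{eq:LR}\\
\E\big[F_{q_{k+1}^+}(w)^{-a_{k+1}}\,\big|\,q_k\big]&=F_{q_k}(w)^{b_{k+1}-\theta_k}\prod_{i=1}^kw_i^{a_k-a_{k+1}}.\label{eq:link}
\end{align}
\end{Lemma}
\begin{proof}
The bijection $T_w$ commutes with the deletion of the features $k+1,\ldots,K$. Applying \eqref{eq:tilt} to a function of $q_k$, once under $\mu_K$ and once under $\mu_k$, gives \eqref{eq:LR}. For \eqref{eq:link}, take $K=k+1$ and use the identity $\E[\{(1-p)x+py\}^{-a-b}]=x^{-b}y^{-a}$ for $p\sim{\rm Beta}(a,b)$.
\end{proof}

\subsection{Jordan priors}\label{sec:jordan}

We recall some facts from Faraut and Kor\'anyi (1994, Chapters III--V and VII). A Euclidean Jordan algebra is a finite-dimensional Euclidean space $J$ with a commutative bilinear product and a unit $e$, such that each operator $L_v:u\mapsto vu$ is self-adjoint and commutes with $L_{v^2}$. It is an orthogonal sum of simple ideals, and each primitive idempotent lies in one of them.

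A simple algebra of rank $d\geq2$ has dimension $d+\beta d(d-1)/2$, and it is determined up to isomorphism by $d$ and the integer $\beta$. The list of these algebras is due to Jordan et al.\ (1934). For $d=2$ every $\beta\geq1$ occurs. For $d\geq3$ there are the Hermitian $d\times d$ matrices over the real numbers, the complex numbers and the quaternions, with $\beta=1,2,4$. For $d=3$ there are also those over the octonions, with $\beta=8$.

A simple algebra has a trace $\tr$ and a determinant $\det$, which is a homogeneous polynomial of degree $d$. Its inner product is a multiple of $\tr(uv)$, and we take $\langle u,v\rangle=\tr(uv)$. Primitive idempotents $\xi$ then have norm one, and $\det(x+t\xi)=\det(x)(1+t\langle x^{-1},\xi\rangle)$. The only vectors fixed by all automorphisms are the multiples of $e$. Let $\Omega$ be the open cone of invertible squares. For $y\in\Omega$ there is a self-adjoint map $g_y$ with $g_yy=e$, $g_ye=y^{-1}$ and $\det(g_yx)=\det(x)/\det(y)$.

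Put $\gamma=\beta/2$. The \emph{rank-one Wishart law} is defined by
\begin{equation}\label{eq:wishart}
\E\big[e^{\langle e-y,X\rangle}\big]=\det(y)^{-\gamma},\qquad y\in\Omega .
\end{equation}
It is the law of $X=G\xi$, where $G\sim{\rm Gamma}(d\gamma)$ and $\xi$ is an independent, uniformly distributed primitive idempotent. A sum of at least $d$ independent copies lies in $\Omega$ almost surely.

\begin{Definition}
Let $J$ be a simple Euclidean Jordan algebra of rank $d$. Let $X_1,X_2,\ldots$ be i.i.d.\ rank-one Wishart variables in $J$, and let $N\geq d$ be an independent finite random integer. The Jordan prior is the law of $(N,q_N)$, where
\[
q_k(S)=\frac{\det\big(\sum_{i\in S}X_i\big)}{\det(X_1+\cdots+X_k)},\qquad S\subset[k].
\]
\end{Definition}

The polynomial $\det(\sum_iw_iX_i)$ is homogeneous of degree $d$ and affine in each $w_i$. It therefore equals $\sum_Sw^S\det(\sum_{i\in S}X_i)$, so that $q_k\in\Delta_k$.

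For real matrices, $q_N(S)$ is proportional to the squared determinant of $(v_i)_{i\in S}$, where the $v_i$ are independent standard Gaussian vectors in $\R^d$. This is the determinantal measure (Lyons, 2003) of a uniformly distributed $d$-dimensional subspace of $\R^N$. Uniform priors on subspaces are used by Baraud (2026) to estimate determinantal processes. For $d=2$, $q_N(\{i,l\})$ is proportional to $G_iG_l(1-u_i\cdot u_l)$, where $G_i\sim{\rm Gamma}(\beta)$ and $u_i$ is uniform on the unit sphere of $\R^{\beta+1}$.

\begin{Theorem}\label{thm:jordan}
A Jordan prior is linear, with $\theta_k=\gamma k$. It satisfies (S) and (O), with
\[
g(y;n,k)=\binom dy\frac{V_{n+1,k+y}}{V_{n,k}}\prod_{u=0}^{d-y-1}\{n+\gamma(k-u)\},\qquad
f(y;n,k,m)=\frac{(d-y)(m-\sigma)}{nd-k\sigma}\,g(y;n,k),
\]
where $\sigma=-d\gamma$ and
\[
V_{n,k}=\E\bigg[\frac{\gamma^kN(N-1)\cdots(N-k+1)}{\prod_{u=0}^{d-1}(\gamma(N-u))_n}\bigg].
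\]
\end{Theorem}
\begin{proof}
The laws of the $q_k$ are permutation invariant and consistent. We check \eqref{eq:linear} by the invariance argument that underlies the Lukacs property of Wishart laws (Casalis and Letac, 1996). Fix a pattern $z$ on $[k]$ and $i\in[k]$, and let $W=X_1+\cdots+X_k$.

Automorphisms preserve both $q_k$ and the law of the $X_l$, so $\E[q_k^zX_i]=\lambda e$ for some $\lambda$. By \eqref{eq:wishart}, tilting by $\det(y)^{k\gamma}e^{\langle e-y,W\rangle}$ turns the law of $(X_l)_{l\leq k}$ into that of $(g_yX_l)_{l\leq k}$. The map $g_y$ does not change $q_k$. Hence
\[
\det(y)^{k\gamma}\,\E\big[q_k^zX_i\,e^{\langle e-y,W\rangle}\big]=\lambda y^{-1},\qquad
\det(y)^{k\gamma}\,\E\big[W e^{\langle e-y,W\rangle}\big]=k\gamma y^{-1}.
\]
By uniqueness of Laplace transforms, $\E[q_k^zX_i\,|\,W]=\lambda W/(k\gamma)$. Since $p_i(q_k)=\langle W^{-1},X_i\rangle$, pairing with $W^{-1}$ identifies the constant:
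\[
\E[q_k^zX_i\,|\,W]=\E[q_k^zp_i]\,W/d .
\]
Multiply by $\det(W)^n$, and take the trace and the expectation. The variable $\det(W)^nq_k^z$ is $G_i^{m_i}$ times a variable independent of $G_i=\tr X_i$. Therefore
\[
(m_i+d\gamma)\,\E[\det(W)^nq_k^z]=\E[q_k^zp_i]\ \E[\det(W)^n\tr W]/d .
\]
So $\E[q_k^zp_i]$ is proportional to $m_i+d\gamma$ as $i$ varies. Since $\sum_ip_i=d$, this is \eqref{eq:linear} with $\theta=\gamma k$.

Now $Q_n(l)$ is proportional to $\binom{l+n/\gamma}{d}$. By Vandermonde's identity, the solutions of \eqref{eq:tri1} and \eqref{eq:tri2} are
\[
\pi_y=\binom{N-k}{y}\binom{k+n/\gamma}{d-y}\bigg/\binom{N+n/\gamma}{d}\qquad\text{and}\qquad\frac{d-y}{d}\,\frac{m_i+d\gamma}{n+k\gamma}\,\pi_y .
\]
By \eqref{eq:lik}, the posterior of $N$ is its prior weighted by the expression inside $V_{n,k}$. Averaging over it gives $g$ and $f$.
\end{proof}

\begin{Remark}
For $d=1$ these formulas reduce to \eqref{eq:gibbs}. The marginal probability of the $i$th old feature is $(m_i-\sigma)\E[(n+\gamma N)^{-1}\,|\,\bm Z_n]$. Replacing $k$ by $k+1$ biases the posterior of $N$ by the factor $N-k$. For an unbounded Jordan prior this probability is thus strictly decreasing in $k$, so the prior is of type iii) and not of type ii).
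\end{Remark}

\section{Predictive characterizations for Jordan priors}\label{sec:char}

We begin with the consequences of (S) alone.

\begin{Theorem}\label{thm:S}
Let $d\geq2$. An unbounded $d$-features model satisfies (S) if and only if it is a linear prior. In particular, (S) implies $N<\infty$ almost surely. Moreover, either the prior is uniform, or there are $c>0$ and a divisor $j$ of $d$ such that
\begin{equation}\label{eq:theta}
\theta_k=c\prod_{u=0}^{d/j-1}(k-uj),\qquad k>d .
\end{equation}
\end{Theorem}
\begin{proof}
By Theorem \ref{thm:linear}, linear priors satisfy (S). Assume (S).

\emph{Step 1: factorization.} For an ordered $k$-tuple $B$ of distinct elements of $[N]$, let $r_B=\sum_{S\subset B}\tilde q(S)$, and let $q_B\in\Delta_k$ be $\tilde q$ conditioned on $S\subset B$. Define the measure $C_k=\E[\sum_B\delta_{(r_B,q_B)}]$ on $(0,1]\times\Delta_k$. A covering pattern $z$ on $[k]$ is observed with probability $\int r^nq^z\D C_k/k!$, which is positive. Postulate (S) gives
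\begin{align}
\textstyle\int r^{n+1}q^z\,\D C_k&=g(0;n,k)\textstyle\int r^nq^z\,\D C_k,\label{eq:S1}\\
\textstyle\int r^{n+1}q^zp_i\,\D C_k&=f(0;n,k,m_i)\textstyle\int r^nq^z\,\D C_k,\label{eq:S2}\\
\textstyle\int r^{n+1}q^zp_{k+1}\,\D C_{k+1}&=g(1;n,k)\textstyle\int r^nq^z\,\D C_k.\label{eq:S3}
\end{align}
Summing over extensions shows that \eqref{eq:S1} also holds for covering patterns of length less than $n$. Fix a covering pattern $z_0$ of length $n_0$, and normalize $r^{n_0}q^{z_0}C_k$ to a probability, with expectation $\E'$. For every pattern $z$, the ratio $\E'[r^lq^z]/\E'[r^l]$ is then constant for all large $l$. A finite signed measure on $(0,1]$ whose moments eventually vanish is zero, so $\E'[q^z\,|\,r]$ is constant. Thus $r$ and $q$ are independent under $\E'$, and
\[
C_k=\tau_k\otimes\mu_k
\]
for nonzero $\sigma$-finite measures $\tau_k$ and $\mu_k$. The latter is permutation invariant.

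\emph{Step 2: linearity.} Here we follow Johnson's argument (Zabell, 1982). Fix $k>d$ and let $n\geq k$. By \eqref{eq:S1} and \eqref{eq:S2}, there is a function $h$ with values in $(0,1)$ such that $\int q^zp_i\,\D\mu_k=h(n,m_i)\int q^z\D\mu_k$ for all covering $z$. In particular $\sum_ih(n,m_i)=d$.

Every vector in $[n]^k$ with sum $nd$ is the frequency vector of a pattern: list each feature $m_i$ times, and deal the list cyclically to the $n$ individuals. If $m,m'\in[n-1]$ and $m+m'\in\{n-1,n\}$, the pairs $(m+1,m')$ and $(m,m'+1)$ can be completed to such vectors by the same $k-2$ entries. Hence $\delta(m)=h(n,m+1)-h(n,m)$ satisfies $\delta(m)=\delta(n-1-m)=\delta(m+1)$ for $m\leq n-2$. It follows that, for some $\lambda_n$,
\[
h(n,m)=\lambda_nm+(1-n\lambda_n)d/k,\qquad 1\leq m\leq n .
\]
Summing over one further set gives $h(n,m)=h(n,m)h(n+1,m+1)+\{1-h(n,m)\}h(n+1,m)$. Comparing slopes, $\lambda_n=\lambda_{n+1}(1+\lambda_n)$. So either all the $\lambda_n$ vanish, and we put $\theta_k=\infty$, or $\lambda_n=1/(n+\theta_k)$ for some real $\theta_k$. In the second case, $h(n,n)<1$ for large $n$ gives $\theta_k>0$. Thus Lemma \ref{lem:tilt} applies to $\mu_k$.

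\emph{Step 3: consistency and finiteness.} On the left of \eqref{eq:S3} we have $q^z=(1-p_{k+1})^n(q^-)^z$. By Step 1 and Lemma \ref{lem:tilt}, $\int(q^-)^z\D\mu_{k+1}=c_n\int q^z\D\mu_k$ for all covering $z$ on $[k]$, with $c_n\in(0,\infty)$. Summing over extensions shows that $c_n$ does not depend on $n$. Since moments determine finite measures on a simplex, the image of $\mu_{k+1}$ under $q\mapsto q^-$ is a multiple of $\mu_k$. As $\mu_d$ is finite, so are all the $\mu_k$. We normalize them to probabilities, and they form a linear family.

The expected number of $(d+1)$-tuples $B$ with $r_B>\varepsilon$ is now $\tau_{d+1}((\varepsilon,1])$. This is finite because $\int r^2\D\tau_{d+1}<\infty$. On the event $\{N=\infty,\ \max_S\tilde q(S)>\varepsilon\}$ there are infinitely many such tuples, so $N<\infty$ almost surely. Finally, $r_B=1$ for a $k$-tuple exactly when $N=k$. Restricting $C_k$ to $\{r=1\}$ shows that, given $N=k$, the randomly relabelled $\tilde q$ has law $\mu_k$. The model is therefore a linear prior.

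\emph{Step 4: the parameters.} Apply \eqref{eq:tri1} with $k=d$ and $N$ arbitrarily large. It shows that, for each $n\geq1$, $Q_n(l)$ is a polynomial in $l$ of degree at most $d$. The relation
\[
\frac{Q_1(l)}{Q_1(l-1)}=\frac{1+1/\theta_l}{1-d/l+1/\theta_l}
\]
then shows that $1/\theta_l$ is a rational function of $l$, for $l>d$. If it is zero, the $U_l$ are constants and $q_k([d])=1/\binom kd$. By symmetry the prior is uniform.

Otherwise $\theta_l=\theta(l)$ for a rational function $\theta$, which is finite for large $l$. For such $l$, the $(d+1)$th difference of $Q_n$ vanishes:
\[
\sum_{u=0}^{d+1}(-1)^u\binom{d+1}{u}\prod_{h=l-d}^{l-d-1+u}(n+\theta_h)\prod_{h=l-d+u}^{l}(n+b_h)=0 .
\]
This is a polynomial identity in $n$. At $n=-b_l$ only the last term survives. Since $\theta_l>b_l$, we get $b_l=\theta_{l-j}$ for some $j\in[d]$. One value of $j$ occurs for infinitely many $l$, so that
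\[
\frac{\theta(x)}{\theta(x-j)}=\frac{x}{x-d}
\]
identically. Counted with multiplicity, the left side has as many zeros as poles in $j\mathbb Z$. Hence $j$ divides $d$. The quotient of $\theta(x)$ by $\prod_{u<d/j}(x-uj)$ is then rational and periodic, so it is constant.
\end{proof}

The case $j=d$ of \eqref{eq:theta} is the one with a constant discount. To analyse it we use hyperbolic polynomials. A homogeneous real polynomial $F$ of degree $d$ is \emph{hyperbolic} with respect to $e$ if $F(e)>0$ and, for every $v$, $t\mapsto F(te+v)$ has only real zeros. By the theorem of Helton and Vinnikov (2007), in the form of Lewis et al.\ (2005), for any $u,v$ there are then real symmetric $d\times d$ matrices $A,B$ with
\begin{equation}\label{eq:HV}
F(te+t_1u+t_2v)=F(e)\Det(tI+t_1A+t_2B).
\end{equation}
Here $\Det$ and $\Tr$ refer to matrices and operators. For $\phi=-\log F$, this gives
\begin{equation}\label{eq:HV2}
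D^2\phi(e)[u,v]=\Tr(AB),\qquad D^3\phi(e)[u,v,v]=-2\Tr(AB^2).
\end{equation}
Thus $D^2\phi(e)$ is positive semidefinite. If $u$ is in its kernel then $A=0$, so $F$ is invariant under translation by $u$. If $D^2\phi(e)[u,u]<1$ then $I+A$ is positive definite, so $F$ is also hyperbolic with respect to $e+u$.

The next lemma is a characterization of Wishart laws in the spirit of Casalis (1991), who started from a homogeneous quadratic variance function. That equation \eqref{eq:PDE} leads to a Jordan algebra is known (Hildebrand, 2014), and we include the short argument.

\begin{Lemma}\label{lem:jordan}
Let $F$ be a homogeneous polynomial of degree $d\geq2$ on a finite-dimensional real space $J$, hyperbolic with respect to $e$, with $F(e)=1$. Suppose that $\phi=-\log F$ has a positive definite Hessian at $e$. Let $X$ be a random vector in $J$ such that $X\neq0$ and $\partial_X^2F\equiv0$ almost surely. Suppose that, for some $\gamma>0$ and all $x$ near $e$,
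\begin{equation}\label{eq:NEF}
\E\big[\exp\{D\phi(x)[X]-D\phi(e)[X]\}\big]=F(x)^\gamma .
\end{equation}
Then $F$ and $e$ determine a product that makes $J$ a simple Euclidean Jordan algebra of rank $d$, with unit $e$ and $\beta=2\gamma$. Moreover $F=\det$, and $X$ has the rank-one Wishart law.
\end{Lemma}
\begin{proof}
Write $H=D^2\phi$. Let $x$ range over a ball around $e$ in which \eqref{eq:NEF} holds, $H(x)$ is positive definite, and $F$ is hyperbolic with respect to $x$. Homogeneity gives $D\phi(x)[x]=-d$ and $D^{r+1}\phi(x)[x,\cdot]=-rD^r\phi(x)$ for $r\geq1$.

\emph{Step 1: a Monge--Amp\`ere equation.} Let $\E_x$ refer to the law of $X$ tilted by the exponential in \eqref{eq:NEF}. Since $x\mapsto D\phi(x)$ is an open map, we may differentiate \eqref{eq:NEF} under the expectation. Doing so twice gives
\begin{equation}\label{eq:mom}
\E_x[X]=\gamma x,\qquad \E_x[X\otimes X]=\gamma H(x)^{-1}+\gamma^2x\otimes x .
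\end{equation}
The condition $\partial_X^2F\equiv0$ and its first two derivatives read
\begin{equation}\label{eq:rank}
\begin{gathered}
H[X,X]=D\phi[X]^2,\qquad D^3\phi[X,X,v]=2D\phi[X]\,H[X,v],\\
D^4\phi[X,X,v,v]=2H[X,v]^2+2D\phi[X]\,D^3\phi[X,v,v].
\end{gathered}
\end{equation}
Applying $\E_x$ to the second identity gives $\gamma\,\partial_v\log\Det H+2\gamma^2D\phi[v]=2\gamma(1+\gamma d)D\phi[v]$. Therefore
\begin{equation}\label{eq:MA}
\log\Det H=2\kappa\phi+\text{const},\qquad\kappa=1+\gamma(d-1).
\end{equation}

\emph{Step 2: idempotents.} Fix $x$. Define an inner product and a commutative product by
\[
\langle u,v\rangle=H(x)[u,v],\qquad\langle uv,v'\rangle=-\tfrac12D^3\phi(x)[u,v,v'] .
\]
The unit is $x$, and each $L_v$ is self-adjoint. Identifying bilinear forms with operators,
\begin{equation}\label{eq:Hexp}
H(x+tv)=I-2tL_v+\tfrac12t^2D^4\phi[v,v]+O(t^3).
\end{equation}
So \eqref{eq:MA} gives
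\begin{equation}\label{eq:traces}
\Tr L_v=\kappa\langle x,v\rangle,\qquad\Tr D^4\phi[v,v]-4\Tr L_v^2=2\kappa|v|^2 .
\end{equation}
In particular $\dim J=\Tr L_x=\kappa d$. By \eqref{eq:rank}, the vector $\xi=X/\langle x,X\rangle$ is well defined, and
\[
|\xi|=1,\qquad\xi^2=\xi,\qquad D^4\phi[\xi,\xi]=2\,\xi\otimes\xi+4L_\xi .
\]
Then \eqref{eq:traces} gives $\Tr L_\xi=\kappa$ and $2\Tr L_\xi^2=\kappa+1$. Hence the eigenvalues $\lambda$ of $L_\xi$ on $\xi^\perp$ satisfy $\sum\lambda(1-2\lambda)=0$.

Let $v\perp\xi$, and apply \eqref{eq:HV} at $x$ to the pair $\xi,v$. Since $F(x+t\xi)=F(x)(1+t)$, we have $A=\eta\eta^\top$ for a unit vector $\eta$. By \eqref{eq:HV2}, $\eta^\top B\eta=0$, and so
\[
0\leq\langle v,L_\xi v\rangle=|B\eta|^2\leq\tfrac12\Tr B^2=\tfrac12|v|^2 .
\]
Thus every $\lambda$ lies in $[0,1/2]$, and must equal $0$ or $1/2$. Consequently
\begin{equation}\label{eq:peirce}
2L_\xi^2=L_\xi+\xi\otimes\xi .
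\end{equation}

\emph{Step 3: the fourth derivative.} Let $R$ be the symmetric $4$-linear form with $R[v,v,v,v]=D^4\phi(x)[v,v,v,v]-6|v^2|^2$. As an operator, $R[v,v]=D^4\phi[v,v]-2L_{v^2}-4L_v^2$. Homogeneity gives $R[x,\cdot,\cdot,\cdot]=0$, and \eqref{eq:peirce} gives $R[X,X]=0$ almost surely.

Fix $u,u'$ and put $M=R[u,u']$. Then $Mx=0$ and $\langle X,MX\rangle=0$. By \eqref{eq:mom} at the point $x+tv$,
\[
\Tr\{MH(x+tv)^{-1}\}=-\gamma t^2\langle v,Mv\rangle .
\]
By \eqref{eq:Hexp}, $H(x+tv)^{-1}=I+2tL_v+t^2(2L_v^2-L_{v^2}-\frac12R[v,v])+O(t^3)$. Comparing coefficients, for all $v$,
\[
\Tr M=0,\qquad\Tr(ML_v)=0,\qquad\Tr(MR[v,v])=4\Tr(ML_v^2)+2\gamma\langle v,Mv\rangle .
\]
Take an orthonormal basis, let $C_{ijk}$ be the structure constants of the product, and sum over repeated indices. The first two relations say that $R_{ijkk}=0$ and $R_{ijkl}C_{klm}=0$. Polarize the third in $v$, and contract with $u,u'$. This gives
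\[
R_{ijkl}R_{ijkl}=4R_{ijkl}C_{ikm}C_{jlm}+2\gamma R_{ijij}=0,
\]
by the symmetry of $R$. So $R=0$. Since $x$ was arbitrary, near $e$ we have
\begin{equation}\label{eq:PDE}
D^4\phi[v,v,v,v]=\tfrac32\,H^{-1}\big[D^3\phi[v,v,\cdot],\,D^3\phi[v,v,\cdot]\big].
\end{equation}

\emph{Step 4: identification.} Take $x=e$, and write $v^3=vv^2$ and $v^4=vv^3$. Differentiating \eqref{eq:PDE},
\[
D^5\phi[v,v,v,v,u]=-6D^4\phi[v,v,v^2,u]+12\langle v^2v^2,u\rangle=-24\langle v^4,u\rangle .
\]
As $D^5\phi$ is symmetric, $5v^4$ is the gradient of $\langle v^4,v\rangle=\langle v^2,vv^2\rangle$. Direct computation of this gradient gives $v^2v^2+4v^4$. Hence $v^2v^2=v^4$, whose derivative in $v$ is
\[
4L_{v^2}L_v=L_{v^3}+L_vL_{v^2}+2L_v^3 .
\]
Subtracting the adjoint relation shows that $L_v$ and $L_{v^2}$ commute. So $J$ is a Euclidean Jordan algebra.

The eigenvalue $1$ of $L_\xi$ is simple, so $\xi$ is a primitive idempotent. Suppose that $J$ is the sum of two nonzero orthogonal ideals, with units $e_1$ and $e_2$. Then $\langle e_1,X\rangle\langle e_2,X\rangle=0$ almost surely, whereas by \eqref{eq:mom} its mean is $\gamma^2|e_1|^2|e_2|^2>0$. So $J$ is simple. Since $|\xi|=1$, the inner product is $\tr(uv)$, and the rank is $|e|^2=d$. From $\dim J=\kappa d$ we get $\beta=2\gamma$.

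By the expansion $-\log\det(e+v)=\sum_{r\geq1}(-1)^r\tr(v^r)/r$, the function $-\log\det$ agrees with $\phi$ to third order at $e$, and satisfies \eqref{eq:PDE} there. It then satisfies \eqref{eq:PDE} on all of $\Omega$, because the maps $g_y$ change it only by constants. Equation \eqref{eq:PDE} determines all higher derivatives at $e$, so $F=\det$. Finally, \eqref{eq:NEF} is \eqref{eq:wishart} with $y=x^{-1}$.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{thm:main}
Let $d\geq2$. An unbounded $d$-features model satisfies (S) and (O) if and only if it is a uniform prior or a Jordan prior. In particular, the possible finite values of the discount $\sigma=-d\beta/2$ are
\[
-1,-2,-3,\ldots\ \ (d=2),\qquad-\tfrac32,-3,-6,-12\ \ (d=3),\qquad-\tfrac d2,-d,-2d\ \ (d\geq4).
\]
\end{Theorem}
\begin{proof}
Uniform and Jordan priors satisfy (S) and (O), by Theorems \ref{thm:linear} and \ref{thm:jordan}. Conversely, assume (S) and (O), and suppose that the prior is not uniform. By Theorem \ref{thm:S} it is linear with finite parameters, and the odds in (O) are $(m+a_k)/(m'+a_k)$. So $a_k$ is constant, that is, $\theta_k=\gamma k$ and $a_k=a=d\gamma$ for some $\gamma>0$. We build from the sequence $(q_k)$ the objects required by Lemma \ref{lem:jordan}.

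\emph{Step 1: a limiting array.} The sequence $\binom Kdq_K([d])=\binom KdU_{d+1}\cdots U_K$ is a martingale with mean one. Its $n$th moment is
\[
\binom Kd^n\prod_{u=1}^d\frac{(\gamma u)_n}{(\gamma(K-d+u))_n},
\]
which is bounded in $K$. The martingale therefore converges almost surely and in every $L^n$, and its limit is positive by Kolmogorov's zero--one law. The ratios $q_K(S)/q_K([d])$ do not depend on $K$. So $\Phi_S=\lim_K\theta_K^dq_K(S)$ is a positive exchangeable array with all moments finite. It satisfies $q_K(S)\propto\Phi_S$ and $\sum_{S\subset[K]}\Phi_S\sim\theta_K^d$.

For $|T|\leq d$, the average of $\Phi_S$ over the sets $T\subset S\subset[K]$ is a reverse martingale. Let $\bar\Phi_T$ be its limit. Then, almost surely,
\begin{equation}\label{eq:Phi}
\Phi_T:=\lim_K\theta_K^{|T|}\sum_{S\supset T}q_K(S)=\frac{\bar\Phi_T}{\gamma^{d-|T|}(d-|T|)!}.
\end{equation}
We write $\Phi_i$, $\Phi_{il}$, and so on, and we set $\Phi_T=0$ if $|T|>d$ or if an index is repeated.

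Fix a feature $i$, and let $q_K^-$ and $q_K^+$ now refer to the absence and the presence of $i$. The $\sigma$-fields generated by $q_K^-$ increase with $K$. By \eqref{eq:Phi} their limit is, up to null sets, $\Fcr_i=\sigma(\Phi_T:i\notin T)$. By Lemma \ref{lem:tilt}, $p_i(q_K)\sim{\rm Beta}(a,\theta_K-a)$ is independent of $(q_K^-,q_K^+)$. In the limit, $\Phi_i\sim{\rm Gamma}(a)$ is independent of the $\sigma$-field generated by $\Fcr_i$ and the ratios $\psi_T=\Phi_{T\cup\{i\}}/\Phi_i$, $i\notin T$. In particular, these ratios have all moments finite. We claim that
\begin{equation}\label{eq:mean}
a\,\E[\psi_T\,|\,\Fcr_i]=\E[\Phi_{T\cup\{i\}}\,|\,\Fcr_i]=\gamma(d-|T|)\Phi_T .
\end{equation}
This is trivial for $|T|\geq d$. Otherwise, let $\varphi$ be a bounded function of $(\Phi_S)_{S\subset B}$, where $B\supset T$ is finite and $i\notin B$. By exchangeability, $\E[\varphi\,\Phi_S]$ takes the same value for all $S$ with $S\cap B=T$. Both $\E[\varphi\,\bar\Phi_T]$ and $\E[\varphi\,\bar\Phi_{T\cup\{i\}}]$ equal this value, and \eqref{eq:mean} follows.

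For real $t$ and finitely supported $w=(w_1,w_2,\ldots)$, define the random homogeneous polynomial
\begin{equation}\label{eq:F}
F(t,w)=\sum_{|T|\leq d}\Phi_T\,w^Tt^{d-|T|}=\lim_KF_{q_K}(t\bm1+\theta_Kw).
\end{equation}
Let $w\geq0$ and $w_i=0$. Apply \eqref{eq:link}, with $i$ as the deleted feature, at the point $\bm1+\theta_Kw$. The integrand is at most one. So dominated convergence for conditional expectations along increasing $\sigma$-fields gives
\begin{equation}\label{eq:key}
\E\Big[\Big(\sum_{T\not\ni i}\psi_Tw^T\Big)^{-a}\,\Big|\,\Fcr_i\Big]=F(1,w)^{\gamma-a}.
\end{equation}
With regular conditional laws, this holds almost surely for all such $w$ at once, by continuity.

\emph{Step 2: hyperbolicity.} Let $K\to\infty$ in \eqref{eq:LR}, with $w_1,\ldots,w_k\geq1$. By \eqref{eq:Phi} and bounded convergence,
\[
\Lambda(w):=\E\Big[\exp\Big\{-\sum_{l=1}^k(w_l-1)\Phi_l\Big\}\,\Big|\,q_k\Big]=F_{q_k}(w)^{-\theta_k}.
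\]
We now argue as in Scott and Sokal (2014). The function $\Lambda$ is holomorphic on the tube where all ${\rm Re}\,w_l>1$. By analytic continuation, $F_{q_k}D\Lambda=-\theta_k\Lambda\,DF_{q_k}$ there. Suppose that $F_{q_k}$ vanishes at a point of the tube, and restrict to a complex line joining it to a real point of the tube. Then $\Lambda'/\Lambda$ has a negative residue, which is impossible. So $F_{q_k}$ has no zero in the tube.

If $v$ is real and $t$ is not, some complex multiple of $t\bm1+v$ lies in the tube. Hence the monic polynomial $t\mapsto F_{q_k}(t\bm1+v)$ has only real zeros. By \eqref{eq:F}, the restriction of $F$ to $t$ and any finite set of the $w_l$ is hyperbolic with respect to $e=(1,0)$.

\emph{Step 3: finite dimension.} The Hessian of $-\log F$ at $e$ is a positive semidefinite form $\langle\cdot,\cdot\rangle$ on the pairs $(t,w)$. Let $J$ be the quotient by its kernel, and let $X_l\in J$ be the class of the coordinate vector of $w_l$. By the remarks after \eqref{eq:HV2}, $F$ is well defined on $J$. From \eqref{eq:F},
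\[
\langle e,X_l\rangle=\Phi_l,\qquad\langle X_l,X_h\rangle=\Phi_l\Phi_h-\Phi_{lh},\qquad|X_l|=\Phi_l,\qquad\partial_{X_l}^2F\equiv0 .
\]
Put $s=a-\gamma$, and let $l,h\neq i$, possibly with $l=h$. Differentiating \eqref{eq:key} in $w_l$ and $w_h$ at $w=0$ gives
\[
a(a+1)\E[\psi_l\psi_h\,|\,\Fcr_i]-a\,\E[\psi_{lh}\,|\,\Fcr_i]=s(s+1)\Phi_l\Phi_h-s\Phi_{lh}.
\]
By \eqref{eq:mean}, $a\,\E[\psi_l\,|\,\Fcr_i]=s\Phi_l$ and $a\,\E[\psi_{lh}\,|\,\Fcr_i]=(s-\gamma)\Phi_{lh}$. Since $\langle X_i,X_l\rangle=\Phi_i(\Phi_l-\psi_l)$, we obtain
\begin{align*}
\E\big[\langle X_i,X_l\rangle\langle X_i,X_h\rangle\,\big|\,\Fcr_i\big]
&=\{a(a+1)-2s(a+1)+s(s+1)\}\Phi_l\Phi_h-\gamma\Phi_{lh}\\
&=\gamma\langle X_l,X_h\rangle+\gamma^2\Phi_l\Phi_h .
\end{align*}
So $\E[\langle X_i,v\rangle^2\,|\,\Fcr_i]\geq\gamma|v|^2$ for every combination $v$ of the $X_l$, $l\neq i$, with $\Fcr_i$-measurable coefficients. On the other hand, $\E[|X_i|^2\,|\,\Fcr_i]=a(a+1)$. By Gram--Schmidt orthonormalization and Bessel's inequality, these $X_l$ span a space of dimension at most $a(a+1)/\gamma$. Hence $\dim J$ is bounded by a constant.

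Among any $k$ of the vectors $X_l$, at most $\dim J$ lie outside the span of the other $k-1$. By exchangeability, a given one does so with probability $O(1/k)$. Thus, almost surely, $J$ is spanned by $e,X_{m+1},X_{m+2},\ldots$ for every $m$.

\emph{Step 4: conclusion.} Fix $m\geq d$, and choose a basis of $J$ greedily from $e,X_{m+1},X_{m+2},\ldots$. In these coordinates, $F$ is measurable with respect to $\mathscr T=\sigma(\Phi_T:T\cap[m]=\emptyset)$. For $i\in[m]$, the coordinates of the $X_l$ with $l\neq i$ are $\Fcr_i$-measurable, since they are determined by inner products with the basis.

Let $\xi=X_i/\Phi_i$. By \eqref{eq:key} and homogeneity,
\[
\E\big[\{\partial_\xi F(x)/F(x)\}^{-a}\,\big|\,\Fcr_i\big]=F(x)^\gamma
\]
for all $x=te+\sum_{l\neq i}w_lX_l$ with $t>0$ and $w\geq0$. The interior of this cone meets every ball around $e$. Since $|\xi|=1$ and $\partial_\xi F(e)=1$, both sides are analytic near $e$, so they agree on a ball around $e$. Recall that $\Phi_i\sim{\rm Gamma}(a)$ is independent of $(\xi,\Fcr_i)$, and that $\E[e^{(1-u)\Phi_i}]=u^{-a}$. The last display is therefore \eqref{eq:NEF} for the conditional law of $X_i$ given $\Fcr_i$.

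By Lemma \ref{lem:jordan}, $J$ is almost surely the simple Euclidean Jordan algebra of rank $d$ with $\beta=2\gamma$, and $F=\det$. Moreover, each $X_i$ with $i\in[m]$ is rank-one Wishart given $\Fcr_i$. Hence $X_1,\ldots,X_m$ are i.i.d.\ rank-one Wishart given $\mathscr T$. Finally, \eqref{eq:F} gives $\Phi_S=\det(\sum_{i\in S}X_i)$. So $q_m$ has the law prescribed by the Jordan prior, for every $m$. The values of $\sigma$ follow from the list in Section \ref{sec:jordan}.
\end{proof}

\begin{Corollary}
Let $d$ be prime, and consider an unbounded $d$-features model satisfying (S). Then it is a uniform prior, or it is a Jordan prior, or it has the same functions $g$ and $f$ as a Dirichlet prior. For $d=2$, an unbounded model satisfies (S) if and only if it is a uniform, Jordan or Dirichlet prior.
\end{Corollary}
\begin{proof}
In \eqref{eq:theta} either $j=d$ or $j=1$. If $j=d$, then (O) holds and Theorem \ref{thm:main} applies. If $j=1$, then $\theta_k=\varepsilon\binom kd$ for some $\varepsilon>0$, and the first claim follows from Theorem \ref{thm:linear}.

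If moreover $d=2$, then $q_{k+1}^+$ is a probability vector $(\ell_1,\ldots,\ell_k)$, and \eqref{eq:link} becomes
\[
\E\Big[\Big(\sum_i\ell_iw_i\Big)^{-k\varepsilon}\,\Big|\,q_k\Big]=\prod_iw_i^{-\varepsilon}.
\]
Differentiating at $w=\bm1$ shows that, given $q_k$, this vector has the moments of the symmetric Dirichlet law with parameter $\varepsilon$. Also $U_{k+1}\sim{\rm Beta}(\varepsilon\binom k2,\varepsilon k)$ is independent of $(q_k,q_{k+1}^+)$. By induction, each $q_k$ is symmetric Dirichlet.
\end{proof}

\begin{Remark}
Neither standing assumption can be omitted. If $N=d+1$, a Dirichlet prior satisfies (S) and (O) with the arbitrary negative discount $-d\varepsilon$. To see the role of positivity, let each individual draw one feature from each of $d$ independent Dirichlet processes with the same total mass. Then (S) and (O) hold with $N=\infty$, but two features of the same process never occur together.
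\end{Remark}

\section{Discussion and conclusions}\label{sec:disc}

The third postulate of Camerlenghi and Favaro (2021) has proper solutions once features are allowed to be dependent. For unbounded $d$-features models with $d\geq2$, postulates (S) and (O) leave very little to choose. The law of $N$ is free, as for Gibbs-type priors with a negative discount. The discount lies in a discrete set, and it determines the whole dependence among features, although the postulates never mention the joint occurrence of two old features. The weights $V_{n,k}$ of Theorem \ref{thm:jordan} are single series, so that prediction of new features and inference on $N$ are as tractable as for species.

Some questions are not settled here. Without (O) and for composite $d$, we do not know whether the divisors $1<j<d$ in \eqref{eq:theta} occur. For $d\geq3$, we do not know whether the Dirichlet priors are the only ones with $j=1$. Our proofs use the joint law of $Y_{n+1}$ and $A^*_{n+1,i}$, and we do not know whether postulates on the two marginal laws would suffice. Finally, the results do not cover individuals with a random number of features, for which a classification would have to include both the Jordan priors and the mixed Poisson and mixed binomial priors.

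\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bacallado, S., Battiston, M., Favaro, S. and Trippa, L. (2017). Sufficientness postulates for Gibbs-type priors and hierarchical generalizations. \emph{Statist. Sci.} 32, 487--500.

Baraud, Y. (2026). Robust Bayes-like estimation of the distribution of a determinantal process. arXiv:2611.09426.

Battiston, M., Favaro, S., Roy, D. M. and Teh, Y. W. (2018). A characterization of product-form exchangeable feature probability functions. \emph{Ann. Appl. Probab.} 28, 1423--1448.

Beraha, M., Camerlenghi, F. and Ghilotti, L. (2025). Extended feature allocation models. arXiv:2502.10257.

Broderick, T., Pitman, J. and Jordan, M. I. (2013). Feature allocations, probability functions, and paintboxes. \emph{Bayesian Anal.} 8, 801--836.

Camerlenghi, F. and Favaro, S. (2021). On Johnson's ``sufficientness'' postulates for feature-sampling models. \emph{Mathematics} 9, 2891.

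Casalis, M. (1991). Les familles exponentielles \`a variance quadratique homog\`ene sont des lois de Wishart sur un c\^one sym\'etrique. \emph{C. R. Acad. Sci. Paris S\'er. I} 312, 537--540.

Casalis, M. and Letac, G. (1996). The Lukacs--Olkin--Rubin characterization of Wishart distributions on symmetric cones. \emph{Ann. Statist.} 24, 763--786.

Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. \emph{Ann. Statist.} 7, 269--281.

Faraut, J. and Kor\'anyi, A. (1994). \emph{Analysis on Symmetric Cones}. Oxford University Press.

Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. \emph{J. Math. Sci.} 138, 5674--5685.

Helton, J. W. and Vinnikov, V. (2007). Linear matrix inequality representation of sets. \emph{Comm. Pure Appl. Math.} 60, 654--674.

Hildebrand, R. (2014). Hessian potentials with parallel derivatives. \emph{Results Math.} 65, 399--413.

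Johnson, W. E. (1932). Probability: the deductive and inductive problems. \emph{Mind} 41, 409--423.

Jordan, P., von Neumann, J. and Wigner, E. (1934). On an algebraic generalization of the quantum mechanical formalism. \emph{Ann. of Math.} 35, 29--64.

Lewis, A. S., Parrilo, P. A. and Ramana, M. V. (2005). The Lax conjecture is true. \emph{Proc. Amer. Math. Soc.} 133, 2495--2499.

Lo, A. Y. (1991). A characterization of the Dirichlet process. \emph{Statist. Probab. Lett.} 12, 185--187.

Lyons, R. (2003). Determinantal probability measures. \emph{Publ. Math. Inst. Hautes \'Etudes Sci.} 98, 167--212.

Regazzini, E. (1978). Intorno ad alcune questioni relative alla definizione del premio secondo la teoria della credibilit\`a. \emph{Giornale dell'Istituto Italiano degli Attuari} 41, 77--89.

Scott, A. D. and Sokal, A. D. (2014). Complete monotonicity for inverse powers of some combinatorially defined polynomials. \emph{Acta Math.} 213, 323--392.

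Williamson, S., Ghahramani, Z., MacEachern, S. N. and Xing, E. P. (2012). Restricting exchangeable nonparametric distributions. arXiv:1209.1145.

Zabell, S. L. (1982). W. E. Johnson's ``sufficientness'' postulate. \emph{Ann. Statist.} 10, 1091--1099.

Zabell, S. L. (1997). The continuum of inductive methods revisited. In \emph{The Cosmos of Science} (J. Earman and J. D. Norton, eds.), 351--385. University of Pittsburgh Press.

\endgroup
\end{document}
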